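# Coherent estimation of expected shortfall with second-order exact capital coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A position secured by the empirical expected shortfall (ES) keeps a residual risk of order $1/n$, which depends on the unknown tail and serial dependence of the P&L. We construct an estimator that is coherent at every sample size and has residual risk
$$\frac{f}{2\alpha n}\,(\sigma_{\rm VaR}-\sigma_{\rm ES})_+^2+o(1/n).$$
Here $f$ is the density at the $\alpha$-quantile, and $\sigma^2_{\rm VaR},\sigma^2_{\rm ES}$ are the asymptotic variances of the empirical VaR and ES. The result holds for every stationary, exponentially $\beta$-mixing P&L with more than two moments and a positive continuous density near the quantile. The $1/n$ term vanishes whenever $\sigma_{\rm ES}\ge\sigma_{\rm VaR}$. At the regulatory level this includes independent Gaussian and Student data and overlapping Gaussian data. For independent sampling, we show that the threshold is sharp among coherent estimators that are law-invariant or first-order equivalent to the empirical ES. On bounded laws, we also characterize all limits of the scaled residual risk attainable by law-invariant coherent estimators. Neither a coherent $L$-estimator nor, once overlap is allowed, any law-invariant coherent estimator can match the coverage of the new estimator.

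## 1. Introduction

A bank estimates risk in order to hold capital against it, and this places two demands on the estimator. It should respect the economic axioms of risk measurement on every sample, and the capital it prescribes should cover the position.

Aichele, Cialenco, Jelito and Pitera (2025) formalized the first demand. They introduced *coherent risk estimators* (CREs) and showed that the law-invariant ones are suprema of $L$-estimators. The second demand concerns the *residual risk*
$$R_n={\rm ES}_\alpha\big(X+\hat\rho_n(X_1,\dots,X_n)\big)$$
of a new P&L $X$ secured by the estimate. Ideally $R_n=0$. In the simulations of Aichele et al. (2025), all three coherent estimators considered fall short of this target, by amounts that depend on their weights. This raises the question of whether one coherent estimator can give correct coverage without knowledge of the law of the data.

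We study this question at order $1/n$, where the deficit appears. Under the regularity assumptions of Definition 2.3, the empirical ES satisfies
$$nR_n\to \frac f{2\alpha}\big(\sigma_{\rm VaR}^2+\sigma_{\rm ES}^2\big).$$
Our main result, Theorem 4.2, gives an explicit CRE for which, under the same assumptions,
$$nR_n\to \frac f{2\alpha}\big(\sigma_{\rm VaR}-\sigma_{\rm ES}\big)_+^2 .\tag{1.1}$$
The estimator does not depend on the marginal law or on the serial dependence, and it has the same first-order accuracy as the empirical ES.

The remaining term in (1.1) is forced by coherence. Theorem 5.4 shows this for independent sampling and for all CREs that are law-invariant or first-order equivalent to the empirical ES. If such an estimator has $nR_n\to0$ at a law with $\sigma_{\rm VaR}>\sigma_{\rm ES}$, it undercapitalizes arbitrarily close laws. If it never undercapitalizes at order $1/n$, then $nR_n\to-\infty$ at every regular law. Theorem 5.6 describes all limits of $nR_n$ that law-invariant CREs can attain on the class of bounded regular laws.

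These results relate to three strands of earlier work.

(A) The axioms come from Artzner et al. (1999), and the representation by mixtures of ES from Kusuoka (2001). Kania (2026) studies the compatibility of CREs across sample sizes and their uniform consistency. Bartl and Eckstein (2024) study optimal deviation bounds for ES estimation. These two papers concern estimation error rather than the risk of the secured position.

(B) Residual estimation risk was introduced by Bignozzi and Tsanakas (2016). Pitera and Schmidt (2018) call its vanishing *risk unbiasedness*. The corrections in these papers and in Pitera and Schmidt (2022) rely on parametric families or the bootstrap, and are not designed to be coherent. Second-order corrections for parametric quantile prediction appear in Barndorff-Nielsen and Cox (1996) and Gouriéroux and Zakoïan (2013).

Our expansion for the empirical ES combines two known effects. One is its negative bias (Kim and Hardy, 2007; Ahn and Shyamalkumar, 2010; see Chen, 2008, for the estimator under mixing). The other is the response of ES to small noise, familiar from the granularity adjustment (Martin and Wilde, 2002). The construction borrows batch means from Carlstein (1986), and the idea of a coherent norm loading from Krokhmal (2007) and Duchi and Namkoong (2019). To our knowledge, the construction, the threshold and the representation theorem are new.

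(C) Regulatory ES is commonly computed from overlapping ten-day scenarios. Aichele et al. (2026) show numerically that overlap substantially weakens coverage and that more conservative fixed weights do not repair it. They call for a theory of estimation under such sampling. Corollary 5.7 gives a structural explanation, already on bounded laws: adapting to the tail requires a supremum of $L$-estimators, and adapting to overlap requires the time order of the sample.

Section 2 fixes the setting and Section 3 treats the empirical ES. Section 4 contains the construction, and Section 5 the converse results and the representation. Section 6 compares the expansion with published simulations, and Section 7 concludes.

## 2. Preliminaries

Fix $\alpha\in(0,1)$. Positive values are profits. For an integrable $X$ with distribution function $F$ and left-continuous quantile function $Q$, put ${\rm ES}_\beta(X)={\rm ES}_\beta(F):=-\beta^{-1}\int_0^\beta Q$ for $\beta\in(0,1]$. For $\beta<1$,
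$${\rm ES}_\beta(X)=\min_{t\in\mathbb R}\{-t+\beta^{-1}\mathbb E(t-X)_+\},\tag{2.1}$$
and the minimum is attained at $Q(\beta)$ (Rockafellar and Uryasev, 2002). Hence
$${\rm ES}_\beta(X)-{\rm ES}_\beta(Y)\le\beta^{-1}\mathbb E(Y-X)_+ .\tag{2.2}$$

For $\mathbf x\in\mathbb R^n$, let $\hat F$ be the empirical distribution function and let $\hat Q(u):=x_{\lfloor nu\rfloor+1:n}$. Put
$$\widehat{\rm ES}_\beta:=-\frac1\beta\int_0^\beta\hat Q,\qquad k:=\lfloor n\alpha\rfloor,\qquad \hat q:=x_{k+1:n},\qquad \hat e:=\widehat{\rm ES}_\alpha+\hat q .$$

**Definition 2.1** (Coherent risk estimator). A map $\hat\rho_n:\mathbb R^n\to\mathbb R$ is a *CRE* if it is non-increasing in each coordinate, positively homogeneous and subadditive, and satisfies $\hat\rho_n(\mathbf x+t)=\hat\rho_n(\mathbf x)-t$ for $t\in\mathbb R$. It is *law-invariant* if it is permutation invariant, and *comonotonic* if it is additive on comonotonic vectors.

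**Theorem 2.2** (Aichele et al., 2025, Section 4). *A map is a law-invariant CRE if and only if it equals $\sup_{\mu\in M_n}\int\widehat{\rm ES}_\beta\,\mu(d\beta)$ for a non-empty set $M_n$ of probability measures on $(0,1]$. It is also comonotonic if and only if $M_n$ can be taken to be a singleton, in which case it is an $L$-estimator.*

**Definition 2.3** (Regular laws and models). A law $F$ is *regular* if it has a finite absolute moment of some order $p>2$, and $Q$ is continuously differentiable near $\alpha$ with $Q'(\alpha)>0$. We write
$$q:=Q(\alpha),\qquad f:=1/Q'(\alpha),\qquad e:={\rm ES}_\alpha(F)+q>0 .$$
A *regular model* $P$ is the law of a strictly stationary sequence $(X_i)$ with a regular marginal and exponentially decaying $\beta$-mixing coefficients $\mathfrak b(l)$. We identify $F$ with the i.i.d. model with marginal $F$.

The mixing condition holds for overlapping sums of independent daily P&Ls and, under standard assumptions, for GARCH processes (Carrasco and Chen, 2002). Write $v^2(g):={\rm Var}\,g(X_1)+2\sum_{l\ge1}{\rm Cov}(g(X_1),g(X_{1+l}))$, and set
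$$\gamma:=v(\mathbf 1_{(-\infty,q]}),\quad \tau:=v((q-\cdot)_+),\quad \sigma_{\rm VaR}:=\frac\gamma f,\quad \sigma_{\rm ES}:=\frac\tau\alpha,\quad r(P):=\frac f{2\alpha}(\sigma_{\rm VaR}^2+\sigma_{\rm ES}^2).$$

**Definition 2.4** (Capital coverage). Let $X\sim F$ be independent of $\mathbf X_n=(X_1,\dots,X_n)$. The *residual risk* and the *safe confidence threshold* of $\hat\rho_n$ are
$$R_n(P):={\rm ES}_\alpha(X+\hat\rho_n(\mathbf X_n)),\qquad {\rm CT}_n(P):=\inf\{\beta:{\rm ES}_\beta(X+\hat\rho_n(\mathbf X_n))\le0\}.$$
The sequence $(\hat\rho_n)$ has *second-order exact coverage* at $P$ if $nR_n(P)\to0$.

The threshold CT is the capital adequacy metric used by Aichele et al. (2025); see also Moldenhauer and Pitera (2019).

We use one standard fact about regular models. Let $g(X_1)$ be centred with a finite absolute moment of order $p>2$, and let $S_n=\sum_{i\le n}g(X_i)$. Then
$$\mathbb ES_n^2/n\to v^2(g),\qquad (S_n^2/n)_n\text{ is uniformly integrable}.\tag{2.3}$$
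The second claim holds because $\mathbb E|S_n|^{p'}=O(n^{p'/2})$ for $2<p'<p$ (Yokoyama, 1980). In particular, $\mathbb P(|S_n|>\varepsilon n)=o(1/n)$ for each $\varepsilon>0$.

Put $\Xi_n:=1+n^{-1}\sum_i|X_i|$. The quantities $|\hat q|$, $|\widehat{\rm ES}_\alpha|$ and $\hat e$ are at most $C\Xi_n$, and (2.3) gives
$$\mathbb E[\Xi_n^2\mathbf 1_{E_n}]=o(1/n)\quad\text{whenever }\mathbb P(E_n)=o(1/n).\tag{2.4}$$

Constants $C$ may depend on the model and change from line to line. Events hold *with overwhelming probability* (w.o.p.) if their complements have probability $O(n^{-K})$ for every $K$.

## 3. Residual risk of the empirical ES estimator

We begin with the spacings of the sample near its $\alpha$-quantile.

**Lemma 3.1** (Local behaviour of order statistics). *In a regular model, for each $\varepsilon>0$ there is $\delta>0$ such that, w.o.p., $\sup|\hat F-F|\le n^{-1/3}$, $|\hat q-q|\le n^{-1/3}$, and*
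$$|\hat Q(u)-\hat Q(u')-(u-u')/f|\le\varepsilon|u-u'|+n^{-2/3},\qquad u,u'\in[\alpha-\delta,\alpha+\delta].\tag{3.1}$$

*Proof.* Randomizing independently at atoms, write $X_i=Q(U_i)$, where $(U_i)$ is stationary with uniform marginals and mixing coefficients at most $\mathfrak b$. Split the indices into residue classes modulo $L=\lceil\log^2n\rceil$. Within each class, the joint law is at total variation distance at most $n\mathfrak b(L)$ from the product law (Yu, 1994).

Apply Bernstein's inequality in each class, with a union bound over intervals whose endpoints lie in $n^{-1}\mathbb Z$. Approximating other intervals from inside and outside, we get w.o.p., for all intervals $I\subset[0,1]$,
$$\big|\#\{i\le n:U_i\in I\}-n|I|\big|\le C\big(\sqrt{n|I|}+1\big)\log^4n .$$
This gives the bound on $\hat F$.

Let $\hat U$ be the empirical quantile function of the $U_i$. Apply the last bound to initial intervals, and to the open and closed intervals between two order statistics. For large $n$ we obtain
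$$|\hat U(u)-u|\le n^{-2/5},\qquad |\hat U(u)-\hat U(u')-(u-u')|\le n^{-1/5}|u-u'|+n^{-3/4}.$$
Choose $\delta$ so that $|Q'-1/f|\le\varepsilon/2$ on $[\alpha-2\delta,\alpha+2\delta]$. Since $\hat Q=Q\circ\hat U$, the mean value theorem gives the remaining claims. ∎

**Lemma 3.2** (Effect of small noise). *Let $X$ have a regular law. Let $W_n$ be centred and independent of $X$, with $(nW_n^2)$ uniformly integrable. If $\beta_n\to\alpha$, then*
$${\rm ES}_{\beta_n}(X+W_n)={\rm ES}_{\beta_n}(X)+\frac f{2\alpha}\mathbb EW_n^2+o(1/n).$$

*Proof.* For $\Pi(t):=\mathbb E(t-X)_+$ we have
$$\Pi(t-w)-\Pi(t)+wF(t)=\int_0^w(F(t)-F(t-s))\,ds .$$
The right side is $w^2(f/2+o(1))$ as $(t,w)\to(q,0)$. For $t$ near $q$ it is at most $Cw^2$ for all $w$. By uniform integrability,
$$\mathbb E\Pi(t_n-W_n)=\Pi(t_n)+\tfrac f2\mathbb EW_n^2+o(1/n)$$
for every deterministic sequence $t_n\to q$. The $\beta_n$-quantiles of both $X$ and $X+W_n$ tend to $q$. Inserting the former in (2.1) gives the upper bound, and inserting the latter gives the lower bound. ∎

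**Proposition 3.3** (Coverage under a loading of order $1/n$). *Let $P$ be a regular model. Suppose that $n(\hat\rho_n-\widehat{\rm ES}_\alpha)\to a$ in $L^1$, for a constant $a$. Then*
$$nR_n(P)\to r(P)-a,\qquad n({\rm CT}_n(P)-\alpha)\to\frac\alpha e\,(r(P)-a).$$

*Proof.* Put
$$\hat\alpha:=\hat F(q),\qquad Y_n:=-q+\frac1{n\alpha}\sum_i(q-X_i)_+,\qquad Z_n:=\frac{(\hat\alpha-\alpha)^2}{2\alpha f}.$$
Then $\mathbb EY_n={\rm ES}_\alpha(F)$, $n\,{\rm Var}\,Y_n\to\sigma_{\rm ES}^2$ and $n\mathbb EZ_n\to f\sigma_{\rm VaR}^2/(2\alpha)$. Moreover,
$$\alpha(Y_n-\widehat{\rm ES}_\alpha)=\int_\alpha^{\hat\alpha}(q-\hat Q(u))\,du .$$
Since $\hat Q(\hat\alpha-1/n)\le q\le\hat Q(\hat\alpha)$, Lemma 3.1 gives, w.o.p.,
$$\alpha|Y_n-Z_n-\widehat{\rm ES}_\alpha|\le\varepsilon(\hat\alpha-\alpha)^2+3n^{-2/3}|\hat\alpha-\alpha| .$$
Using (2.4) on the exceptional event, we conclude that
$$n(Y_n-Z_n-\widehat{\rm ES}_\alpha)\to0\ \text{ in }L^1,\qquad \sqrt n\,Z_n\to0\ \text{ and }\ \sqrt n\,(Y_n-\widehat{\rm ES}_\alpha)\to0\ \text{ in }L^2.\tag{3.2}$$

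By (2.2), replacing $\hat\rho_n$ with $Y_n-Z_n+a/n$ changes the ES of the secured position by $o(1/n)$. Apply Lemma 3.2 to the centred version of $Y_n-Z_n$. The derivative of $\beta\mapsto{\rm ES}_\beta(F)$ at $\alpha$ is $-e/\alpha$, so for every $t\in\mathbb R$,
$$n\,{\rm ES}_{\alpha+t/n}(X+\hat\rho_n)\to r(P)-a-te/\alpha .$$
Both claims follow, the second because ES is monotone in its level. ∎

## 4. A coherent estimator with second-order exact coverage

By Proposition 3.3, the task is to add $r(P)/n$ to the empirical ES without losing coherence. The construction is guided by the identity
$$\alpha\,r(P)=\max_{c\ge0}\Big\{c\,\sigma_{\rm ES}-\frac{c^2-\gamma^2}{2f}\Big\}.$$
The first term can be estimated by a seminorm of the tail losses. The second is the loss from spreading the boundary weight over about $\sqrt{n(c^2-\gamma^2)}$ order statistics on each side of the quantile. This is possible only for $c\ge\gamma$. The maximizer $c=f\sigma_{\rm ES}$ meets that constraint exactly when $\sigma_{\rm ES}\ge\sigma_{\rm VaR}$.

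Partition $\{1,\dots,n\}$ into consecutive blocks $I$ of length $m$, the last possibly shorter. For $\mathbf z\in\mathbb R^n$ with mean $\bar z$, define the seminorm
$$\|\mathbf z\|:=\Big(\frac1n\sum_I\Big(\sum_{i\in I}(z_i-\bar z)\Big)^2\Big)^{1/2}.$$
For $m=1$ this is the sample standard deviation. By the Cauchy–Schwarz inequality,
$$\|\mathbf z\|\le\sqrt{m/n}\,\Big(\sum_iz_i^2\Big)^{1/2}\le\sqrt{m/n}\,\sum_i|z_i| .\tag{4.1}$$

**Definition 4.1** (Coverage-adjusted ES estimator). For an integer $1\le j\le n^{2/3}$, a *pair of width $j$* consists of disjoint sets $A,B\subset\{1,\dots,n\}$ with $|A|=k-j$ and $|B|=2j+1$. Put $c:=(\|\mathbf 1_A\|^2+j^2/n)^{1/2}$. The pair is *admissible* if
$$c\sqrt{m/n}\le\alpha\qquad\text{and}\qquad 4c\,\|\mathbf 1_A\|\le\alpha(2j+1).\tag{4.2}$$
Writing $\bar x_B$ for the mean of $\mathbf x$ over $B$, let
$$\hat\rho_{A,B}(\mathbf x):=-\bar x_B+\frac1{n\alpha}\sum_{i\in A}(\bar x_B-x_i)+\frac c{n\alpha^2}\,\big\|(\bar x_B-\mathbf x)\mathbf 1_A\big\| .$$
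The estimator $\hat\rho_n^\star$ is the maximum of $\widehat{\rm ES}_\alpha$ and of $\hat\rho_{A,B}$ over all admissible pairs.

Neither $c$ nor admissibility depends on $\mathbf x$.

**Theorem 4.2** (Coherence and coverage). *The map $\hat\rho^\star_n$ is a CRE for all $n$ and $m$. Let $m=m_n\to\infty$ with $m_n=o(n^{1/3})$. Then, in every regular model, $\sqrt n(\hat\rho^\star_n-\widehat{\rm ES}_\alpha)\to0$ in $L^2$, and*
$$nR_n(P)\to\frac f{2\alpha}(\sigma_{\rm VaR}-\sigma_{\rm ES})_+^2,\qquad n({\rm CT}_n(P)-\alpha)\to\frac f{2e}(\sigma_{\rm VaR}-\sigma_{\rm ES})_+^2 .$$
*For $m=1$ the estimator is law-invariant, and the same conclusions hold in every regular i.i.d. model.*

*Proof.* **Step 1: coherence.** Put $\theta:=(n\alpha-k+j)/(2j+1)\in[1/3,2/3]$. Then
$$n\alpha\,\hat\rho_{A,B}(\mathbf x)=-\sum_{A}x_i-\theta\sum_Bx_i+\frac c\alpha\|(\bar x_B-\mathbf x)\mathbf 1_A\| .$$
Thus $\hat\rho_{A,B}$ is sublinear, and it is cash additive by its definition. To check monotonicity, increase $x_i$ by $t>0$.

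- If $i\in A$, the linear part falls by $t$. The last term rises by at most $t$, by (4.1) and (4.2).
- If $i\in B$, the linear part falls by at least $t/3$. The last term rises by at most $t/4$, by (4.2).
- Otherwise nothing changes.

So each admissible $\hat\rho_{A,B}$ is a CRE, and hence so is $\hat\rho_n^\star$. For $m=1$, permutations preserve the seminorm and the family of admissible pairs, which gives law-invariance.

**Step 2: a deterministic estimate.** Put $\mathbf y:=\hat q-\mathbf x$, $\hat\tau:=\|\mathbf y^+\|$ and $\Delta_{A,B}:=n\alpha(\hat\rho_{A,B}-\widehat{\rm ES}_\alpha)$. Since $n\alpha\hat e=\sum_iy_i^+$, we have
$$\Delta_{A,B}=\frac c\alpha\|(\mathbf y-\bar y_B)\mathbf 1_A\|-D,$$
where
$$D:=\sum_Ay_i^-+\sum_B\big((1-\theta)y_i^++\theta y_i^-\big)+\sum_{(A\cup B)^c}y_i^+ .$$
In particular,
$$\sum_Ay_i^-+\sum_{A^c}y_i^+\le3D,\qquad\sum_B|y_i|\le3D.\tag{4.3}$$
Now $(\mathbf y-\bar y_B)\mathbf 1_A-\mathbf y^+=-\mathbf y^-\mathbf 1_A-\mathbf y^+\mathbf 1_{A^c}-\bar y_B\mathbf 1_A$. So (4.1) and (4.3) give
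$$\Big|\Delta_{A,B}-\Big(\frac{c\hat\tau}\alpha-D\Big)\Big|\le\kappa D,\qquad\kappa:=\frac{3c}\alpha\Big(\sqrt{\frac mn}+\frac{\|\mathbf 1_A\|}{2j+1}\Big).\tag{4.4}$$

Write $h:=j/\sqrt n$. For large $n$ we have $\|\mathbf 1_A\|\le\sqrt m$ and $c\le\sqrt m+h\le2n^{1/6}$. It follows that $\kappa\le4/5$ for all admissible pairs once $n$ is large. Also, $\kappa\to0$ uniformly over all pairs with $j\ge n^{1/3}$, so these pairs are eventually admissible.

**Step 3: long-run variances.** We show that $\|(g(X_i))_{i\le n}\|\to v(g)$ in $L^2$ for each $g$ as in (2.3). Dropping the centring in the seminorm changes it by at most $\sqrt m\,|S_n|/n$, which tends to zero in $L^2$. An incomplete last block contributes $O(m/n)$ to the expected square.

For the complete blocks, the variables $m^{-1}(\sum_Ig(X_i))^2$ are uniformly integrable, and their common mean tends to $v^2(g)$. This also holds for $m=1$ in the i.i.d. case. After truncation at any fixed level, their average has variance $O(m/n)$, because the mixing coefficients are summable. Their average therefore tends to $v^2(g)$ in $L^1$, which proves the claim.

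Let $A^*:=\{i:X_i\le q\}$ and $\hat\gamma:=\|\mathbf 1_{A^*}\|$. The quantity $\hat\tau$ differs from $\|(q-\mathbf X_n)_+\|$ by at most $\sqrt m\,|\hat q-q|$. With Lemma 3.1 and (2.4), we obtain
$$\hat\gamma\to\gamma\quad\text{and}\quad\hat\tau\to\tau\quad\text{in }L^2.\tag{4.5}$$

**Step 4: the cost of a pair.** By rearrangement, among pairs of width $j$ the cost $D$ is smallest for the *sorted pair*. In that pair, $A$ indexes the $k-j$ smallest observations and $B$ the next $2j+1$. Its cost is
$$D_j=\sum_{l=1}^j\Big[(1-\theta)\big(\hat q-\hat Q(\alpha-l/n)\big)+\theta\big(\hat Q(\alpha+l/n)-\hat q\big)\Big].$$
By (3.1), for each $\varepsilon>0$ we have, w.o.p.,
$$|D_j-h^2/(2f)|\le\varepsilon(1+h^2)\quad\text{for all }j\le n^{2/3}.\tag{4.6}$$

Next, work on the event of Lemma 3.1 and consider any pair with $D\le n^{1/3}$. At most $Cn^{2/3}$ indices have $|y_i|\le n^{-1/3}$. Any other index belongs to $A^*$ exactly when $y_i>0$. By (4.3), at most $3Dn^{1/3}$ of those other indices lie in $A\triangle A^*$. Hence $|A\triangle A^*|\le Cn^{2/3}$, and (4.1) gives
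$$\big|c-\sqrt{\hat\gamma^2+h^2}\big|\le\|\mathbf 1_A-\mathbf 1_{A^*}\|\le C\sqrt{mn^{-1/3}}\to0.\tag{4.7}$$

**Step 5: the limit.** Put
$$\Delta_n:=n\alpha(\hat\rho_n^\star-\widehat{\rm ES}_\alpha),\qquad V(h):=\sigma_{\rm ES}\sqrt{\gamma^2+h^2}-\frac{h^2}{2f}.$$
By (4.4), admissible pairs with $D>n^{1/3}$ satisfy $\Delta_{A,B}\le2n^{1/6}\hat\tau/\alpha-n^{1/3}/5$. This bound is negative with probability tending to one. For the remaining admissible pairs, (4.4)–(4.7) give, uniformly,
$$\Delta_{A,B}\le V(h)+o_{\mathbb P}(1)(1+h^2).$$
For $j\ge n^{1/3}$ this uses $\kappa\to0$ and $D\ge D_j$. For $j<n^{1/3}$ it uses $\Delta_{A,B}\le c\hat\tau/\alpha$ and $h\le n^{-1/6}$.

Conversely, fix $h>0$. The sorted pair of width $\lfloor h\sqrt n\rfloor$ is eventually admissible, and for this pair $\Delta_{A,B}\to V(h)$ in probability. Since $V(0)\ge0$, we conclude that, in probability,
$$\Delta_n\to\sup_{h\ge0}V(h)=\sup_{c\ge\gamma}\frac f2\Big[\sigma_{\rm VaR}^2+\sigma_{\rm ES}^2-\Big(\frac cf-\sigma_{\rm ES}\Big)^2\Big]=\alpha r(P)-\frac f2(\sigma_{\rm VaR}-\sigma_{\rm ES})_+^2 .\tag{4.8}$$

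**Step 6: uniform integrability.** W.o.p., every pair satisfies $c\le\hat\gamma+C(1+\sqrt D)$. For $D\le n^{1/3}$ this follows from (4.6) and (4.7), and otherwise from $c\le2n^{1/6}$. Since $\Delta_{A,B}\le c\hat\tau/\alpha-D/5$ for admissible pairs, we get, w.o.p.,
$$0\le\Delta_n\le C(1+\hat\gamma^2+\hat\tau^2).$$
The right side is uniformly integrable by (4.5).

For large $n$, the bound $0\le\Delta_n\le2n^{1/6}\hat\tau/\alpha$ holds on every sample. It shows that the exceptional event contributes $o(1)$ to $\mathbb E\Delta_n$, and that $\Delta_n/\sqrt n\to0$ in $L^2$. Thus (4.8) holds in $L^1$, and Proposition 3.3 completes the proof. ∎

The next result verifies the variance condition in standard models.

**Proposition 4.3** (Models with $\sigma_{\rm ES}>\sigma_{\rm VaR}$). *The inequality $\sigma_{\rm ES}>\sigma_{\rm VaR}$ holds in the following regular models.*

*(a) I.i.d. models for which $F^{1/4}$ is convex on $(-\infty,q]$. These include generalized Pareto tails with shape in $[-1/4,1/2)$. For $\alpha\le4\%$, they also include the normal law and all Student laws with $\nu>2$ degrees of freedom.*

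*(b) For $\alpha\le4\%$, Gaussian models with non-negative autocorrelations, such as overlapping sums of i.i.d. normal P&Ls.*

*Proof.* (a) The map $s\mapsto Q(s^4)$ is concave on $(0,\alpha^{1/4}]$, so its slope there is at least $4\alpha^{3/4}/f$. For uniform $U$, the variable $(q-Q(U))_+$ is therefore the sum of $(4\alpha/f)(1-(U/\alpha)^{1/4})_+$ and another non-increasing function of $U$. The two terms have non-negative covariance, so
$$f^2\sigma_{\rm ES}^2\ge\tfrac{16}{15}\alpha-\tfrac{16}{25}\alpha^2>\alpha(1-\alpha)=f^2\sigma_{\rm VaR}^2 .$$

For generalized Pareto tails, convexity is immediate from the formula for $F$. For the standard Student law and $x<0$, consider the function
$$F'(x)\frac{|x|(\nu+x^2)}{(\nu+1)(1+x^2)} .$$
It vanishes at $-\infty$, and its derivative is
$$F'(x)\frac{\nu x^4+2(\nu-1)x^2-\nu}{(\nu+1)(1+x^2)^2}\le F'(x).$$
So the function is at most $F(x)$. As $F''/F'=(\nu+1)|x|/(\nu+x^2)$, we get $FF''/(F')^2\ge x^2/(1+x^2)$. This is at least $3/4$ for $x\le-\sqrt3$, which is convexity of $F^{1/4}$ there. The normal case follows by letting $\nu\to\infty$. For all these laws, $\alpha\le4\%$ implies $q\le-\sqrt3$.

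(b) Standardize the marginal. For standard jointly normal $Z,Z'$ with correlation $s$, put
$$\Gamma(s):=\alpha^{-2}{\rm Cov}\big((q-Z)_+,(q-Z')_+\big)-f^{-2}{\rm Cov}\big(\mathbf 1_{\{Z\le q\}},\mathbf 1_{\{Z'\le q\}}\big).$$
Let $\varphi_s$ be their joint density at $(q,q)$. The derivative of the bivariate normal density in $s$ equals its mixed spatial derivative. Hence $\Gamma'(s)=\alpha^{-2}\mathbb P(Z\le q,Z'\le q)-f^{-2}\varphi_s$, and
$$\Gamma''(s)=\varphi_s\Big[\frac1{\alpha^2}-\frac1{f^2}\Big(\frac s{1-s^2}+\frac{q^2}{(1+s)^2}\Big)\Big].$$
The bracket is concave on $[0,1)$, and it is positive at $0$ because $\alpha|q|<f$. So $\Gamma$ is first convex and then concave. We have $\Gamma(0)=\Gamma'(0)=0$, and $\Gamma(1)>0$ by (a). Thus $\Gamma\ge0$ on $[0,1]$, and
$$\sigma_{\rm ES}^2-\sigma_{\rm VaR}^2=\Gamma(1)+2\sum_{l\ge1}\Gamma({\rm Corr}(X_1,X_{1+l}))>0 .\qquad∎$$

**Remark 4.4** (Computation). For $m=1$ and large $n$, only sorted pairs need to be evaluated. Indeed, $n\alpha\hat\rho_{A,B}$ is a maximum of linear forms $\langle a,-\mathbf x\rangle$. By the estimates in Steps 1 and 2, the weights are at least $11/12$ on $A$, lie in $[0,11/12]$ on $B$, and vanish elsewhere. The rearrangement inequality then applies. For $m>1$, the proof shows that using only sorted pairs preserves the limits in Theorem 4.2, but we do not claim that this shortcut is coherent.

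## 5. Sharpness and robust representation of attainable coverage

Put $\omega(\beta):=(\beta-\alpha)^2$. For a regular law $F$, let $G(\beta):=\int_\alpha^\beta(Q(u)-q)\,du$, and define the *standardized ES curve*
$$H_F(\beta):=\frac{{\rm ES}_\beta(F)-{\rm ES}_\alpha(F)}e=\frac{\alpha-\beta}\beta-\frac{G(\beta)}{\beta e}.\tag{5.1}$$
Define $\hat G$ and, when $\hat e>0$, $\hat H$ in the same way from the sample.

Let $\mathcal B$ be the class of regular laws with bounded support. For $F_0\in\mathcal B$ and a regular $F$, write $F_0\prec F$ if $H_F-H_{F_0}\ge\eta\omega$ on $(0,1]$ for some $\eta>0$.

Given law-invariant CREs with representing sets $M_n$, put
$$\Lambda_n(H):=n\sup_{\mu\in M_n}\int H\,d\mu,\qquad\ell_n(P):=\frac{r(P)-nR_n(P)}e .$$
Then $n(\hat\rho_n-\widehat{\rm ES}_\alpha)=\hat e\,\Lambda_n(\hat H)$. The next lemma bounds the effective loading $\ell_n$ by deterministic quantities. It does not assume that the estimators are consistent.

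**Lemma 5.1** (Comparison principle). *Let $(\hat\rho_n)$ be law-invariant CREs, let $P$ be a regular model with marginal $F$, and let $\eta>0$. Let $\lim^*$ stand throughout for $\liminf$, or throughout for $\limsup$.*

*(a) If $H$ is bounded and measurable with $H\le H_F-\eta\omega$, then $\lim^*\Lambda_n(H)\le\lim^*\ell_n(P)$.*

*(b) If $F\in\mathcal B$, then $\lim^*\ell_n(P)\le\lim^*\Lambda_n(H_F+\eta\omega)$.*

*In particular, $F_0\prec F$ implies $\lim^*\ell_n(F_0)\le\lim^*\ell_n(F)$.*

*Proof.* In this proof, call events *typical* if they have probability $1-o(1/n)$. For each $K>0$,
$$\int_0^1|\hat Q-Q|=\int_{\mathbb R}|\hat F-F|\le2K\sup|\hat F-F|+\frac1n\sum_i(|X_i|-K)_++\mathbb E(|X|-K)_+ .$$
By Lemma 3.1 and (2.3), the left side is typically below any fixed $\varepsilon>0$. The same is then true of $|\hat e-e|$, and of $\sup_{[\beta_0,1]}|\hat H-H_F|$ for each fixed $\beta_0>0$.

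Integrating (3.1) gives $|\hat G-\omega/(2f)|\le\varepsilon\omega+n^{-4/3}/\varepsilon$ near $\alpha$, where also $|G-\omega/(2f)|\le\varepsilon\omega$. Use (5.1) near $\alpha$, and the uniform bound elsewhere. It follows that, typically,
$$|\hat H-H_F|\le\eta\omega+n^{-5/4}\quad\text{on }[\beta_0,1].\tag{5.2}$$

(a) Choose $\beta_0<\alpha/2$ so that $H\le H_F(\beta_0)-\eta\alpha^2/8$ on $(0,\beta_0]$. This is possible whether $H_F(0+)$ is finite or infinite. Since $\hat H$ is non-increasing, typically $\hat H\ge H-n^{-5/4}$ on all of $(0,1]$.

Suppose that $\Lambda_n(H)\ge t$ along a subsequence. Along it, typically $n(\hat\rho_n-\widehat{\rm ES}_\alpha)\ge\hat e(t-n^{-1/4})$. On every sample, $\hat\rho_n\ge\widehat{\rm ES}_1\ge-\Xi_n$. Hence (2.4) gives
$$n\,\mathbb E\big(\widehat{\rm ES}_\alpha+te/n-\hat\rho_n\big)_+\to0 .$$
By (2.2) and Proposition 3.3, $\liminf\ell_n(P)\ge t$ along this subsequence. This proves (a) for both choices of $\lim^*$.

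(b) For bounded $F$ we have $\hat H\le(-Q(0+)-\widehat{\rm ES}_\alpha)/\hat e$, and this bound is typically arbitrarily close to $H_F(0+)$. Taking $\beta_0$ small in (5.2), typically $\hat H\le H_F+\eta\omega+n^{-5/4}$ on $(0,1]$. The argument for (a) now applies with the inequalities reversed, because $\hat\rho_n(\mathbf X_n)$ is uniformly bounded.

For the last claim, combine (a) and (b) with $H=H_{F_0}+\eta\omega$ and small $\eta$. ∎

**Lemma 5.2** (Changing the density at the quantile). *Let $F$ be regular and let $f_1,\varepsilon>0$.*

*(a) If $f_1<f$, there is $F_1\in\mathcal B$ with $F_1\prec F$.*

*(b) If $f_1>f$ and $F\in\mathcal B$, there is $F_1\in\mathcal B$ with $F\prec F_1$.*

*In both cases $F_1$ can be chosen to have the same $q$ and $e$ as $F$, density $f_1$ at $q$, and quantile function $Q_1$ within $\varepsilon$ of $Q$ in $L^2$.*

*Proof.* Assume $q=0$ and put $J(\beta):=\int_0^\beta(Q_1-Q)$. If $Q_1(\alpha)=J(\alpha)=0$, then $q$ and $e$ are unchanged and $H_F-H_{F_1}=J/(\beta e)$. Let $t>0$ be small.

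(a) Put $s:=1/f_1-1/f$ and $\zeta(u):=s\max(-t,\min(u-\alpha,t))$. Define
$$Q_1:=\max(-K,\min(Q,K'))+\zeta,$$
with $K>0$ and $K'\ge1/t$ chosen so that
$$\int_0^1(-Q-K)_+=\int_0^\alpha|\zeta|,\qquad\int_0^1(Q-K')_+\le\frac12\int_\alpha^1\zeta .$$
As $t\downarrow0$, we have $K\uparrow-Q(0+)$, so $Q_1\to Q$ in $L^2$. For small $t$, $J=s\omega/2$ on $[\alpha-t,\alpha+t]$. The function $J$ is concave on each of the two remaining intervals, with $J(0)=0$ and $J(1)>0$. Hence $J(\beta)\ge\eta\beta\omega(\beta)$ for some $\eta>0$.

(b) Let $\chi$ be continuous and non-decreasing in $|u-\alpha|$, equal to $f/f_1$ near $\alpha$ and to $1-t$ for $|u-\alpha|\ge t$. Fix $u_0\in(0,\alpha/2)$ with $u_0\sup|Q|<\alpha e$. Define the non-decreasing function
$$Q_1:=\chi Q-a\mathbf 1_{(0,u_0]},\qquad\text{where } au_0:=\int_0^\alpha(1-\chi)|Q|\ge t\alpha e .$$
Then $J(\alpha)=0$, and $Q_1\to Q$ in $L^2$ as $t\downarrow0$. For $\beta\ge u_0$ we have $-J(\beta)\ge tG(\beta)$, and $G/\omega$ is bounded below by a positive constant. For $\beta\le u_0$ we have $-J(\beta)\ge\beta(a-t\sup|Q|)$, and the coefficient of $\beta$ is positive. Hence $-J(\beta)\ge\eta\beta\omega(\beta)$ for some $\eta>0$. ∎

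**Definition 5.3** (First-order equivalence). A sequence $(\hat\rho_n)$ is *first-order equivalent* to the empirical ES if $\sqrt n(\hat\rho_n-\widehat{\rm ES}_\alpha)\to0$ in $L^2$ in every regular i.i.d. model.

**Theorem 5.4** (Sharpness of the threshold). *Let $(\hat\rho_n)$ be CREs that are law-invariant, or first-order equivalent to the empirical ES. Under i.i.d. sampling the following hold.*

*(a) Suppose that $nR_n(F)\to0$ at a regular $F$ with $\sigma_{\rm VaR}>\sigma_{\rm ES}$. Then there are laws $F_1\in\mathcal B$ with $\liminf nR_n(F_1)>0$ and with $\|Q_1-Q\|_{L^2}+|f_1-f|$ arbitrarily small.*

*(b) Suppose that $\liminf nR_n(F)\ge0$ for all $F\in\mathcal B$ with $\sigma_{\rm ES}\ge\sigma_{\rm VaR}$. Then, for all $F\in\mathcal B$,*
$$\liminf nR_n(F)\ge\frac f{2\alpha}(\sigma_{\rm VaR}-\sigma_{\rm ES})_+^2 .$$

*(c) Suppose that $\limsup nR_n(F)\le0$ for all $F\in\mathcal B$. Then $nR_n(F)\to-\infty$ for every regular $F$.*

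*Proof.* Suppose first that $(\hat\rho_n)$ is first-order equivalent to the empirical ES. Its average over all permutations is a law-invariant CRE with the same mean. By Jensen's inequality, the average is also first-order equivalent to the empirical ES. By (3.2) and Lemma 3.2, the two residual risks differ by $o(1/n)$. We may therefore assume law-invariance.

If $F_0\prec F$ and both laws have the same $e$, Lemma 5.1 gives
$${\lim}^*nR_n(F_0)-r(F_0)\ge{\lim}^*nR_n(F)-r(F).\tag{5.3}$$
Fix $F$. As $\varepsilon\to0$, the laws $F_1$ of Lemma 5.2 satisfy $\sigma_{\rm ES}(F_1)\to\sigma_{\rm ES}$, and so
$$r(F_1)\to\bar r(f_1):=\frac{1-\alpha}{2f_1}+\frac{f_1\sigma_{\rm ES}^2}{2\alpha}.$$
We have $\bar r(f)=r(F)$. The function $\bar r$ decreases strictly from $+\infty$ on $(0,f^*]$, where $f^*:=f\sigma_{\rm VaR}/\sigma_{\rm ES}$. Moreover,
$$\bar r(f)-\bar r(f^*)=\frac f{2\alpha}(\sigma_{\rm VaR}-\sigma_{\rm ES})^2 .$$

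(a) Here $f<f^*$. Take $F_1\prec F$ with $f_1$ slightly below $f$ and $\varepsilon$ small. Then $r(F_1)>r(F)$, and (5.3) applies.

(b) Only the case $f<f^*$ needs proof. Take $F_1\succ F$ with $f_1>f^*$. For small $\varepsilon$, this law has $\sigma_{\rm ES}>\sigma_{\rm VaR}$, so (5.3) gives $\liminf nR_n(F)\ge r(F)-r(F_1)$. Let $\varepsilon\to0$ and then $f_1\downarrow f^*$.

(c) For $F_1\prec F$ as in Lemma 5.2, (5.3) gives $\limsup nR_n(F)\le r(F)-r(F_1)$. Let $f_1\to0$. ∎

### Robust representation of second-order loadings

We now determine which limits of $\ell_n$ can occur.

**Lemma 5.5** (The loading depends only on the marginal). *Let $(\hat\rho_n)$ be law-invariant CREs and let $F\prec F_1$. Suppose that $\ell_n(F)\to\ell\in\mathbb R$ and $\limsup\ell_n(F_1)<\infty$. Put $\lambda_n(t):=\Lambda_n(H_F+t\omega)$. Then the $\lambda_n$ are uniformly Lipschitz on $(-\infty,\eta]$ for some $\eta>0$, and $\lambda_n(0)\to\ell$. Moreover, $\ell_n(P)\to\ell$ for every regular model $P$ with marginal $F$.*

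*Proof.* Choose $\eta$ with $H_{F_1}\ge H_F+3\eta\omega$. By Lemma 5.1, $\limsup\lambda_n(2\eta)<\infty$ and
$$\limsup\lambda_n(-t)\le\ell\le\liminf\lambda_n(t),\qquad t>0 .$$
Each $\lambda_n$ is convex and non-decreasing. Its slopes on $(-\infty,\eta]$ are thus at most $(\lambda_n(2\eta)-\lambda_n(\eta))/\eta=O(1)$. Letting $t\downarrow0$ gives $\lambda_n(0)\to\ell$. Lemma 5.1 applied to $P$ gives the last claim. ∎

For $F\in\mathcal B$, put
$$\Psi_F(\beta):=\frac{H_F(\beta)+(\beta-\alpha)/\alpha}{(\beta-\alpha)^2}.$$
By (5.1), this function extends continuously to $[0,1]$, with $\Psi_F(\alpha)=\alpha^{-2}-(2\alpha fe)^{-1}$. The next representation has the form of Kolmogorov's canonical formula for infinitely divisible laws. The number $d$ shifts the confidence level, an atom of $\pi$ at $\alpha$ smooths it, and the rest of $\pi$ mixes in other levels.

**Theorem 5.6** (Robust representation of attainable coverage). *For a function $\ell:\mathcal B\to\mathbb R$, the following are equivalent.*

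1. *There are law-invariant CREs with $nR_n(F)\to r(F)-e\,\ell(F)$ for every $F\in\mathcal B$.*
2. *There is a non-empty set $\mathcal K$ of pairs $(d,\pi)$, with $d\in\mathbb R$ and $\pi$ a finite non-negative measure on $[0,1]$, such that*
$$\ell(F)=\sup_{(d,\pi)\in\mathcal K}\Big\{d+\int\Psi_F\,d\pi\Big\},\qquad F\in\mathcal B.$$

*The estimators can be chosen comonotonic if and only if $\mathcal K$ can be chosen to be a singleton.*

*Proof.* For a probability measure $\mu$ on $(0,1]$, put
$$d_\mu:=-\frac n\alpha\int(\beta-\alpha)\,\mu(d\beta),\qquad\pi_\mu(d\beta):=n\,\omega(\beta)\,\mu(d\beta).$$
Then $n\int H_F\,d\mu=d_\mu+\int\Psi_F\,d\pi_\mu$ for all $F\in\mathcal B$.

$(1\Rightarrow2)$ By Lemmas 5.2(b) and 5.5, $\Lambda_n(H_F)\to\ell(F)$ on $\mathcal B$. Fix $F$ and choose $\mu_n\in M_n$ with $n\int H_F\,d\mu_n\ge\lambda_n(0)-1/n$. Then
$$\eta\,\pi_{\mu_n}([0,1])\le\lambda_n(\eta)-\lambda_n(0)+1/n=O(1),$$
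and so $d_{\mu_n}$ is bounded too. Let $(d_F,\pi_F)$ be a weak limit point of $(d_{\mu_n},\pi_{\mu_n})$. It satisfies $d_F+\int\Psi_{F_1}d\pi_F\le\ell(F_1)$ for all $F_1\in\mathcal B$, with equality at $F_1=F$. These pairs form the required set $\mathcal K$. If every $M_n$ is a singleton, equality holds for all $F_1$, and one pair suffices.

$(2\Rightarrow1)$ Let $\mathcal K_n$ consist of the pairs in $\mathcal K$ with $|d|+\pi([0,1])\le\log n$. It is non-empty for large $n$. Let $p_n$ send each point of $[0,1]$ to a nearest point of $\{\beta\in[1/n,1]:|\beta-\alpha|\ge n^{-1/3}\}$. For $(d,\pi)\in\mathcal K_n$, put
$$\mu_0:=(n\omega)^{-1}\,(\pi\circ p_n^{-1}),\qquad\mu:=\mu_0+\big(1-\mu_0((0,1])\big)\,\delta_{\alpha+s},$$
where $s$ is determined by $d_\mu=d$.

The mass of $\mu_0$ is at most $n^{-1/3}\log n$, and $s=O(n^{-2/3}\log n)$. So for large $n$, $\mu$ is a probability measure on $(0,1]$. Also, $\pi_\mu$ differs from $\pi\circ p_n^{-1}$ by a mass of at most $ns^2=o(1)$, uniformly over $\mathcal K_n$. Take these measures $\mu$ as $M_n$. If $\mathcal K$ is a singleton, so is $M_n$.

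Fix $F\in\mathcal B$ and put $\lambda(t):=\sup_{\mathcal K}\{d+\int(\Psi_F+t)\,d\pi\}$. This function is convex and non-decreasing. It is finite at some $\eta>0$, because Lemma 5.2(b) supplies $F_1\in\mathcal B$ with $\Psi_{F_1}\ge\Psi_F+\eta$. Hence $\lambda$ is continuous at $0$. Since $\Psi_F\circ p_n\to\Psi_F$ uniformly, for each $t>0$ we have
$$\limsup\Lambda_n(H_F+t\omega)\le\lambda(2t),\qquad\liminf\Lambda_n(H_F-t\omega)\ge\lambda(-t).$$
Lemma 5.1 now gives $\ell_n(F)\to\lambda(0)=\ell(F)$. ∎

The last result shows that the maximum and the use of time order in Definition 4.1 are both needed.

**Corollary 5.7** (Limits of comonotonicity and law-invariance). *Let $(\hat\rho_n)$ be law-invariant CREs with second-order exact coverage at every i.i.d. model $F\in\mathcal B$ with $\sigma_{\rm ES}>\sigma_{\rm VaR}$. Then:*

*(a) $\hat\rho_n$ is comonotonic for only finitely many $n$;*

*(b) $nR_n(P)\to r(P)-r(F)$ for every regular model $P$ whose marginal is such a law $F$.*

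*Proof.* For such an $F$, Lemma 5.2(b) gives $F_1\succ F$ in the same class. Lemma 5.5 then yields (b), and also $e\Lambda_n(H_F)\to r(F)$.

If $M_n=\{\mu\}$, then $e\Lambda_n(H_F)=n\int({\rm ES}_\beta(F)-{\rm ES}_\alpha(F))\,\mu(d\beta)$ is additive in the quantile function. If (a) failed, $r$ would therefore be additive on this class.

Take two laws in $\mathcal B$ with the same $f$, and hence the same $\sigma_{\rm VaR}$, whose values of $\sigma_{\rm ES}$ satisfy $\sigma_2>\sigma_1>2\sigma_{\rm VaR}$. Such laws are obtained by lowering a quantile function on $(0,\alpha/2]$ by two large constants. The sum of their quantile functions defines a law with density $f/2$ at its $\alpha$-quantile. Its $\sigma_{\rm ES}$ lies in $[\sigma_2,\sigma_1+\sigma_2]$, so it belongs to the class. Its value of $r$ is at most
$$\frac f{4\alpha}\big(4\sigma_{\rm VaR}^2+(\sigma_1+\sigma_2)^2\big)<\frac f{2\alpha}\big(2\sigma_{\rm VaR}^2+\sigma_1^2+\sigma_2^2\big),$$
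which contradicts additivity. ∎

For overlapping sums of i.i.d. daily P&Ls, the limit in (b) is strictly positive. Each lagged covariance in $\gamma^2$ and $\tau^2$ is the variance of a conditional expectation given the shared days, and for $\tau^2$ this variance is non-zero at lag one.

## 6. Numerical illustration: the expansion at the regulatory sample size

We evaluate Proposition 3.3 for the empirical ES with $n=250$, $\alpha=2.5\%$ and independent sampling. It predicts ${\rm CT}_n\approx\alpha+f(\sigma_{\rm VaR}^2+\sigma_{\rm ES}^2)/(2en)$. The last column reproduces the Monte Carlo values of Aichele et al. (2025, Table 3).

| Law | $f$ | $e$ | $\sigma_{\rm VaR}$ | $\sigma_{\rm ES}$ | Predicted CT | Simulated CT |
|---|---|---|---|---|---|---|
| Normal | 0.0584 | 0.378 | 2.67 | 3.20 | 3.04% | 3.1% |
| Student, $\nu=5$ | 0.0303 | 0.951 | 5.15 | 9.42 | 3.23% | 3.2% |

In both cases the $1/n$ term accounts for almost all of the reported distance from 2.5%. Both laws have $\sigma_{\rm ES}>\sigma_{\rm VaR}$, so $\hat\rho^\star_n$ removes this term. We have not simulated $\hat\rho_n^\star$ itself, and Theorem 4.2 gives no coverage guarantee at a fixed sample size.

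## 7. Concluding remarks

In every regular model with $\sigma_{\rm ES}\ge\sigma_{\rm VaR}$, coherence is compatible with capital coverage that is exact to order $1/n$. One estimator achieves this for all such models at once. Already on bounded laws, fixed order-statistic weights cannot do so, and a law-invariant CRE cannot handle both independent and overlapping data. The general, order-dependent CREs of Aichele et al. (2025) are thus needed for capital adequacy at this order.

Three limitations remain. For order-dependent CREs, sharpness of the threshold is proved only under independent sampling and first-order equivalence to the empirical ES. Coverage is measured with an independent new P&L, so conditional coverage in volatility models is not addressed. Finally, we do not know an efficient algorithm that evaluates $\hat\rho^\star_n$ exactly when $m>1$.
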